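\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\rlow}{\underline r}

\title{The Price of Combining Stochastic Bandits\\ Is Paid on Few Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky, Das and Purohit combine $N$ stochastic bandit algorithms and guarantee regret $O(R_J)$ whenever algorithm $J$ meets its putative regret bound. The targets $R_i$ must lie above a Pareto frontier, so $R_J$ can exceed the bound of $J$ by a polynomial factor. At a prescribed horizon this loss is unavoidable. We show that no instance can impose it at many horizons. Our combiner meets the targets at all times and, outside a small set of times, its regret is at most a constant times the bound of $J$ plus the \emph{smallest} target. No gap assumption is made. For arbitrary regret exponents, the exceptional times form at most one window per misspecified algorithm. For a common exponent they lie in $O(\log\Lambda+\log N\log\log\Lambda)$ dyadic intervals, however long the game, where $\Lambda$ bounds the ratio of the coefficient of $J$ to the smallest coefficient. This count is optimal up to the $\log\log$ factor. For $N$ algorithms with the same $\sqrt t$ bound it is $(4+\epsilon)\log_2N$, and the constant $4$ is optimal.
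\end{abstract}

\section{Introduction}

In the stochastic contextual bandit problem, a learner picks a policy $x_t$ in each round, applies it to an i.i.d.\ context, and observes a reward in $[0,1]$ with mean $r(x_t)$. If $r_\star$ is the mean reward of the best policy, the regret after $t$ rounds is
\[
\regret(t)=\sum_{t'=1}^t \big(r_\star-r(x_{t'})\big).
\]
Different algorithms are designed for different environments. We are therefore given $N$ \emph{base algorithms} $\A_1,\dots,\A_N$ and must follow one of them in each round. Each $\A_i$ claims a regret bound $C_it^{\alpha_i}$, and the claim is true for some unknown index $J$.

Cutkosky, Das and Purohit \cite{cdp} prove that regret $3R_J$ at a known horizon $T$ is attainable for any targets that satisfy, up to constants and logarithms,
\begin{align}
R_i\ge C_iT^{\alpha_i},\qquad R_i\ge\sum_{k\ne i}\max\left[C_k^{\frac1{1-\alpha_k}}\Big(\frac T{R_k}\Big)^{\frac{\alpha_k}{1-\alpha_k}},\ \frac T{R_k}\right].\label{eqn:frontier}
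\end{align}
Favoring one algorithm is expensive for the others. Suppose all $\alpha_i=1/2$ and $C_2=\dots=C_N=\Lambda C_1$. Keeping $R_1=C_1\sqrt T$ forces some other target to exceed its algorithm's own bound by a factor $(N-1)\Lambda$. With bounds $\sqrt t$ and $t^{2/3}$, keeping $R_1=\sqrt T$ forces $R_2\ge T^{3/4}$. Lower bounds for multi-armed \cite{lattimore}, linear \cite{zhu} and contextual bandits \cite{marinov} show that trade-offs of this kind are necessary.

These lower bounds fix the horizon and then choose the instance. We ask at how many horizons a single instance can be hard. We give one combiner for which
\begin{align}
\regret(t)&=O\big(R_J(t)\big)&&\text{for all }t,\nonumber\\
\regret(t)&=O\big(C_Jt^{\alpha_J}+\min_iR_i(t)\big)&&\text{for all $t$ outside an exceptional set.}\label{eqn:informal}
\end{align}
Away from the exceptional set, $J$ is treated as the favorite, whichever algorithm we chose to favor. In the first example the factor $(N-1)\Lambda$ disappears, and in the second the rate falls from $t^{3/4}$ to $t^{2/3}$.

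Our main work is to bound the exceptional set. In general it has one window for each misspecified algorithm (Theorem \ref{thm:main}). For a common exponent it meets only $O(\log\Lambda+\log N\log\log\Lambda)$ of the intervals $[2^s,2^{s+1})$, where $\Lambda=\max(4,C_J/\min_iC_i)$ (Theorem \ref{thm:count}). This number depends neither on $T$ nor on the behavior of the misspecified algorithms. If $N\Lambda\le T^{c}$ for a small $c$ and one of $N,\Lambda$ is bounded, for example, then (\ref{eqn:informal}) holds on a $1-O(c)$ fraction of all time scales.

Earlier combiners use mirror descent \cite{corral,smooth} or regret balancing \cite{balancing,rbbe,dynamic,datadriven}. Their general guarantees carry a polynomial overhead at every horizon. For instance, \cite{datadriven} obtains $\tilde O(C N\sqrt t+C^2\sqrt{Nt})$, where $C$ is the best realized regret coefficient. Better bounds are known under further assumptions on the other base algorithms: that they exceed their claimed bounds by a persistent gap \cite{cdp,rbbe,dynamic}, or that each has low regret against its own policy class \cite{arora,bibaut}. The closest result is the gap-dependent bound of Pacchiano, Dann, Gentile and Bartlett \cite{rbbe}, in which the overhead eventually depends only on $N$. We need no such assumption, remove the factor $N$ too, and bound the exceptional set uniformly over instances. We know of no earlier guarantee of this form.

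Several ingredients are borrowed. The model and the targets come from \cite{cdp}, which builds on \cite{lattimore}. Measuring exploration in units of putative regret is the idea of regret balancing, and our elimination test is that of \cite{rbbe} with running extrema and some slack. Trying a few candidates deeply and many shallowly recalls Levin's search \cite{levin} and Hyperband \cite{hyperband}. Our use of a random order is in the spirit of the halving algorithm \cite{littlestone} and its randomized versions.

Section \ref{sec:setup} gives the model. Section \ref{sec:alg} presents the algorithm and its general guarantee, and Section \ref{sec:count} counts the exceptional scales. Section \ref{sec:unknown} treats unknown coefficients, and Section \ref{sec:examples} gives examples and lower bounds. Full proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{cdp}. There are $N\ge2$ base algorithms and $T$ rounds, where $T=\infty$ is allowed. In each round the combiner calls one base algorithm, plays its policy, and returns the context and reward to that algorithm alone.

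Since contexts are i.i.d., we may draw the entire run of every base algorithm in advance, independently of the combiner's randomness. Let $\hat r^i_n\in[0,1]$ be the reward on the $n$th call of $\A_i$. Let $r^i_n\le r_\star$ be the mean reward of the policy used on that call, so that $\hat r^i_n-r^i_n$ is a martingale difference sequence in $n$. Write $\hat\mu_i(n)$ for the average of $\hat r^i_1,\dots,\hat r^i_n$, and $n_i$ for the number of calls made to $\A_i$ so far.

\subsection{Assumptions}

Fix $\delta\in(0,1)$ and let $L(n)=\ln\big(4N(\log_2n+2)^2/\delta\big)$. Each $\A_i$ has a known \emph{putative bound} $f_i:[0,\infty)\to[0,\infty)$ with $f_i(0)=0$ and $f_i(n)\ge\sqrt{nL(n)}$ for $1\le n\le T$. We assume that for some $a\in[\frac12,1)$,
\begin{align}
\theta^{a}f_i(n)\le f_i(\theta n)\le\theta^{1/2}f_i(n)\qquad\text{for all }\theta\in(0,1],\ n>0.\label{eqn:reg}
\end{align}
The bounds in \cite{cdp} with $\alpha_i<1$ correspond to $f_i(n)=\max\big(C_in^{\alpha_i},\sqrt{L(T)n}\big)$. We put $b=1/(1-a)\ge2$ and define the \emph{width} $w_i(n)=f_i(n)/n$, which decreases continuously from $\infty$ to $0$. An index $J$ is \emph{well-specified} if
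\[
\sum_{n'=1}^n\big(r_\star-r^J_{n'}\big)\le f_J(n)\qquad\text{for all }n\le T.
\]
The set of well-specified indices may be random. Nothing is assumed about the other indices.

Our targets are functions $R_i(t)$. Define $m_i(t)$ by $w_i(m_i(t))=R_i(t)/t$. This is the number of calls after which $\A_i$ claims to be as accurate as its target requires. The targets are \emph{feasible with overhead $B$} if $R_i(t)/\sqrt t$ and $B(t)/\sqrt t$ are nondecreasing and, for all $i$ and $1\le t\le T$,
\begin{align}
R_i(t)\ge f_i(t),\qquad \sum_{k=1}^Nf_k(m_k(t))\le B(t)\le2R_i(t).\label{eqn:feasible}
\end{align}
Corollary \ref{cor:cdp} relates this condition to (\ref{eqn:frontier}). One may also set no targets at all, which we encode as $R_i=\infty$, $m_i=0$ and $B=0$.

\section{Ranked Exploration over Bandits}\label{sec:alg}

Suppose the combiner does much worse than $\A_J$ would. Then it has been relying on algorithms that looked accurate but fell short of $r_\star$. Their records contradict their putative bounds, and the contradiction becomes visible once $r_\star$ is known more precisely. If we keep these records, each algorithm can mislead us only once. We therefore define $U_i(0)=\infty$ and
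\[
U_i(n)=\min_{1\le n'\le n}\big[\hat\mu_i(n')+2w_i(n')\big]+w_i(n).
\]
We also keep a lower bound $\rlow$ on $r_\star$, and call $i$ \emph{active} while $U_i(n_i)\ge\rlow$. Since $U_i$ decreases and $\rlow$ increases, an inactive index never returns.

The remaining issue is how to divide exploration. It may cost no more than the smallest active bound, since that algorithm may be well-specified. Dividing this budget equally would make every mistake take of order $\log N$ doublings of time to correct. We divide it by rank instead, so that a long mistake implicates many algorithms.

A \emph{group} is a maximal set of indices with the same function $f_i$. \emph{Epoch} $s\ge0$ consists of rounds $2^s,\dots,2^{s+1}-1$. Algorithm \ref{alg} breaks ties by a fixed rule and plays arbitrarily if no index is active. It does not take $T$ as an input.

\begin{algorithm}[h]
\caption{Ranked Combiner}\label{alg}
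\begin{algorithmic}
\STATE {\bfseries Input:} $\A_1,\dots,\A_N$, bounds $f_i$, targets $R_i$, and $\epsilon\in(0,1]$.
\STATE Set $p=1+\epsilon/8$, $Z=4\sum_{j\ge1}j^{-p}$, $\rlow=0$ and $n_i=0$ for all $i$.
\STATE Put each group in a uniformly random order, fixed for the whole game.
\FOR{epoch $s=0,1,\dots$}
\STATE Let $F_s=\min\{f_i(2^s):i\text{ active}\}$.
\STATE Sort the groups that have an active member by increasing $f_i(2^s)$.
\FOR{each active $i$}
\STATE Let $\kappa_i$ be the position of its group, and $\rho_i$ its position among the group's active members.
\STATE Set $\theta_i=F_s\big/\big(Z\kappa_i^2\rho_i^{\,p}f_i(2^s)\big)$.
\STATE Let $q_i$ be the largest integer $n$ with $n\le m_i(2^s)/4$ or $f_i(n)\le\theta_if_i(2^s)$.
\ENDFOR
\FOR{each round of the epoch}
\STATE \emph{Explore:} if some active $i$ has $n_i<q_i$, call it.
\STATE \emph{Exploit:} otherwise call the active $i$ with the smallest $w_i(n_i+1)$.
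\STATE Increment $n_i$ and set $\rlow\leftarrow\max\big(\rlow,\ \hat\mu_i(n_i)-w_i(n_i)\big)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
Let the targets be feasible with overhead $B$, and let $\Lambda_0=\max_if_i(1)/\min_if_i(1)$. There is a constant $K$ depending only on $\epsilon$, and an event $\mathcal E$ of probability at least $1-\delta$ determined by the runs of the base algorithms, on which the following holds. There are $\tau_1,\dots,\tau_N\in\{1,2,\dots,\infty\}$, infinite for all well-specified indices, such that for every well-specified $J$ and every $t\le T$:
\begin{itemize}
\item[(a)] $\regret(t)\le KR_J(t)$;
\item[(b)] $\regret(t)\le K\big(f_J(t)+B(t)\big)$, unless $\tau_k\le t\le(ZN\Lambda_0\tau_k)^{14b}$ for some $k$.
\end{itemize}
\end{Theorem}

For $T=\infty$ and no targets, part (b) gives $\limsup_t\regret(t)/f_J(t)\le K$ on every instance. The next corollary states the theorem in the terms of \cite{cdp}.

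\begin{Corollary}\label{cor:cdp}
Let $T<\infty$, $L=L(T)$ and $\alpha_i\in[\frac12,1)$. Suppose that with probability at least $1-\delta$, some $J$ in an unknown set $S$ has regret at most $C_Jn^{\alpha_J}$ after $n$ calls, for all $n\le T$. Suppose the numbers $R_i$ satisfy
\[
R_i\ge\max\big(C_iT^{\alpha_i},\sqrt{LT}\big),\qquad R_i\ge\sum_{k\ne i}\max\left[C_k^{\frac1{1-\alpha_k}}\Big(\frac T{R_k}\Big)^{\frac{\alpha_k}{1-\alpha_k}},\ \frac{LT}{R_k}\right].
\]
Then Algorithm \ref{alg} can be run so that, with probability at least $1-2\delta$, $\regret(T)\le K\max_{j\in S}R_j$ and
\[
\regret(t)=O\Big(C_Jt^{\alpha_J}+\sqrt{t/T}\,\min_iR_i\Big)
\]
for all $t\le T$ outside the at most $N-1$ windows of Theorem \ref{thm:main}.
\end{Corollary}

The second condition on $R_i$ is weaker than that of \cite[Theorem 1]{cdp}, which has larger constants and $\log T$ where $L$ has $\log\log T$. We give up two things relative to that theorem: $K$ is larger than $3$, and targets below the noise level $\sqrt{LT}$ must be raised to it.

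\begin{proof}[Proof sketch of Theorem \ref{thm:main}]
Let $\tau_k$ be the first $n$ with $U_k(n)<r_\star$. Exploration costs $O(f_J+B)$. The remaining regret per round is at most a constant times the width of \emph{any} $j$ with $n_j<\tau_j$: such a $j$ is available for exploitation, and it keeps $\rlow$ close to $r_\star$. Taking $j=J$ gives (a). For (b), an index $k$ with $\tau_k<\infty$ becomes inactive within polynomially many rounds in $\tau_k$. Outside the windows, the first-ranked active index can therefore serve as $j$, and its width is $O(f_J(t)/t)$.
\end{proof}

\section{Counting the Exceptional Scales}\label{sec:count}

Theorem \ref{thm:main} allows $N-1$ long windows. When the bounds have a common shape, the exceptional set is far smaller. Suppose $f_i=2^{l_i}\varphi$ for integer \emph{levels} $l_i\ge0$.

Bounds $C_in^\alpha$ with $C_i\ge\sqrt{L(T)}$ take this form after rounding up by a factor of at most $2$, with $l_i=\lceil\log_2(C_i/\min_kC_k)\rceil$. Feasible targets remain feasible after this rounding if all $R_i$ and $B$ are doubled, since no $m_i$ then increases.

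\begin{Theorem}\label{thm:count}
In the setting of Theorem \ref{thm:main}, let $f_i=2^{l_i}\varphi$, and let $M\ge2$ bound the size of every group. There is a constant $K$ depending only on $\epsilon$ and $a$ with the following property. Fix any runs of the base algorithms in $\mathcal E$, any well-specified $J$, and any $\beta\in(0,1)$, and put $d=l_J$. With probability at least $1-\beta$ over the random orders,
\[
\regret(t)\le K\big(f_J(t)+B(t)\big)
\]
for all $t\le T$ outside at most
\[
K\big(d+\ln(2+d)\ln(M/\beta)\big)
\]
epochs. If all $l_i=0$, the number of exceptional epochs is at most $(4+\epsilon)\log_2N+\epsilon\ln(N/\beta)$.
\end{Theorem}

The proof is in Appendix \ref{app:count}. For a single group, consider the number of indices with $\tau_k\ge2^s$. Its logarithm can fall by only $\log_2N$ in total as $s$ grows. Suppose that over every stretch of epochs ending now, it has fallen at an average rate below $1/4$ per epoch. A recursion on ranks then shows that elimination keeps pace, so that a reliable algorithm is near the front of the order. A covering argument leaves only about $4\log_2N$ other epochs.

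\section{Unknown Bounds on Base Algorithms}\label{sec:unknown}

As in \cite{cdp}, unknown coefficients can be handled by duplication.

\begin{Corollary}\label{cor:unknown}
Let $T<\infty$. Suppose that for some unknown $J$ and $C$, with probability at least $1-\delta$, $\A_J$ has regret at most $C\sqrt n$ for all $n\le T$. Let $L$ be $L(T)$ with $N$ replaced by $N(1+\lceil\log_2T\rceil)$, and let $d\ge0$ be the least integer with $2^d\sqrt L\ge C$. For every $\eta\in[1,\sqrt N]$ there is a combiner for which, with probability at least $1-2\delta-\beta$,
\begin{align*}
\regret(t)&=O\big((N/\eta)(d+1)^24^d\sqrt{Lt}\big)&&\text{for all }t\le T,\\
\regret(t)&=O\big(C\sqrt t+\eta\sqrt{Lt}\big)&&\text{outside }O\big(d+\ln(2+d)\ln(N/\beta)\big)\text{ epochs.}
\end{align*}
\end{Corollary}

For $C\ge1$ and $\eta=\sqrt N$, the first bound is the familiar $\tilde O(C^2\sqrt{Nt})$, and the second improves it to $\tilde O\big((C+\sqrt N)\sqrt t\big)$. For $\eta=1$, the second bound is linear in $C$ and depends on $N$ only logarithmically.

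\section{Examples and Optimality}\label{sec:examples}

\subsection{Multi-Armed Bandits}

Let $\A_i$ always pull arm $i$, take $f_i(n)=\sqrt{L(T)n}$, and set no targets. By Theorem \ref{thm:count}, the regret of an $N$-armed bandit is $O(\sqrt{L(T)t})$, with no factor $\sqrt N$, in all but about $4\log_2N$ epochs.

\subsection{Linear Model Selection}

Let $\A_l$ be the algorithm of \cite{oful} on the first $2^l$ features, as in \cite{cdp}. If only the first $d_\star\le2^l$ features matter, then with high probability its regret is at most $2^lc\sqrt n$ for all $n\le T$, where $c\ge\sqrt{L(T)}$ is polylogarithmic. The targets $R_l(t)=2(l+1)^24^lc\sqrt t$ give $f_l(m_l(t))=c\sqrt t/(2(l+1)^2)$, so they are feasible with $B(t)=c\sqrt t$.

We keep the bound $\tilde O(d_\star^2\sqrt t)$ of \cite{cdp} at all times, and obtain $\tilde O(d_\star\sqrt t)$ in all but $O(\log(2d_\star))$ epochs. The same calculation applies to any sequence of models with doubling $\sqrt t$ bounds.

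\subsection{Lower Bounds}

Neither the overhead $B$ nor the exceptional set can be removed. The following holds for every combiner, randomized or not, that treats the base algorithms as black boxes.

\begin{Theorem}\label{thm:lower}
Given $f_1,\dots,f_N$, there is one instance, with law $\PP_0$, in which all indices are well-specified and for which the following hold.
\begin{itemize}
\item[(a)] Suppose that for each $k\ge2$ we have $R_k(t)\le t/4$, and the combiner ensures $\regret(t)\le R_k(t)$ with probability at least $1/2$ whenever $k$ is well-specified. Then
\[
\E_0[\regret(t)]\ge4^{-b}\sum_{k\ge2}f_k(m_k(t)).
\]
\item[(b)] Let $f_k(n)=f(n)=C'n^\alpha$ for all $k\ge2$, and let $K\ge1$. Suppose $\PP_0[\regret(t)\le Kf_1(t)]\ge1/2$. Define $m$ by $f(m)=4Kf_1(t)/(N-1)$, and suppose $f(m)\le m$. Then there is an instance with a well-specified $k\ge2$ in which, with probability at least $1/4$, $\regret(t')>Kf(t')$ for all $t'\le T$ with
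\[
(2K)^{\frac1{1-\alpha}}\,m<t'<\Big(\frac t{2Km}\Big)^{\frac1\alpha}m.
\]
\end{itemize}
\end{Theorem}

The instance in (a) does not depend on $t$. A combiner that meets the targets at all times therefore pays the overhead at all times. In (b), if $f_1$ has a smaller exponent $\alpha_1<\alpha$, the window runs from order $m$ to order $m^{1+1/\alpha_1-1/\alpha}$. So windows of polynomial length are necessary in Theorem \ref{thm:main}. For a common exponent we get a lower bound on the count.

\begin{Corollary}\label{cor:lower}
Let $f_1(n)=C\sqrt n$ and $f_k(n)=\Lambda C\sqrt n$ for $k\ge2$, with $C,\Lambda,K\ge1$. Let $T\ge(CN\Lambda)^{c}$ for a large enough absolute constant $c$. Suppose that for every instance and well-specified $J$, with probability at least $4/5$, a combiner has $\regret(t)\le Kf_J(t)$ outside at most $E$ epochs. Then
\[
E\ge4\log_2\frac{(N-1)\Lambda}{8K^2}-1.
\]
\end{Corollary}

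Thus the count in Theorem \ref{thm:count} is optimal up to the factor $\ln(2+d)$. For equal $\sqrt t$ bounds, the leading constant $4$ is optimal.

\section{Conclusion}

The Pareto frontier of \cite{cdp} describes the worst horizon of each instance. At all but a few time scales, a combiner can match the best valid bound up to a constant factor and the unavoidable overhead. Two questions remain open here. We have not determined whether the factor $\ln(2+d)$ is needed, and for unequal exponents we have not determined the least possible number of windows.

\appendix

\section{Lemmas for Analysis of Algorithm \ref{alg}}

By (\ref{eqn:reg}), for $\lambda\ge1$,
\begin{align}
\lambda^{-1/2}w_i(n)\le w_i(\lambda n)\le\lambda^{-1/b}w_i(n),\qquad f_i(n+1)-f_i(n)\le w_i(n+1).\label{eqn:width}
\end{align}
If $g(t)/\sqrt t$ is nonnegative and nondecreasing, a geometric sum gives
\begin{align}
\sum_{u\ge0:\,2^u\le t}g(2^u)\le4g(t).\label{eqn:geo}
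\end{align}
Write $v_i=w_i(n_i+1)$ and $G=r_\star-\rlow$. Both are nonincreasing over time. Let $\tau_i$ be the least $n\le T$ with $U_i(n)<r_\star$, or $\infty$ if there is none. Note that $\tau_i$ is determined by the run of $\A_i$, and so does not depend on the random orders.

\begin{Lemma}\label{lem:conc}
Let $\mathcal E$ be the event that $\big|\sum_{n'\le n}(\hat r^i_{n'}-r^i_{n'})\big|\le f_i(n)$ for all $i$ and all $n\le T$. Then $\PP[\mathcal E]\ge1-\delta$.
\end{Lemma}
\begin{proof}
For $u\ge0$ let $L_u=\ln(4N(u+1)^2/\delta)$. Each increment lies in a predictable interval of length one. By the maximal Azuma--Hoeffding inequality, the sum for $\A_i$ exceeds $\sqrt{2^{u-1}L_u}$ in absolute value at some $n\le2^u$ with probability at most $2e^{-L_u}$. These probabilities add up to less than $\delta$ over $i$ and $u$. For $2^{u-1}<n\le2^u$ we have $2^{u-1}L_u\le nL(n)\le f_i(n)^2$.
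\end{proof}

In all the upper bounds we assume that $\mathcal E$ holds and that $J$ is well-specified.

\begin{Lemma}\label{lem:witness}
We have $\tau_J=\infty$, and $G\ge0$ at all times. Whenever $n_j<\tau_j$, the index $j$ is active and $G\le6v_j$.
\end{Lemma}
\begin{proof}
On $\mathcal E$, $\hat\mu_i(n)-w_i(n)\le r_\star$ for every $i$, and $\hat\mu_J(n)+2w_J(n)\ge r_\star$. This gives the first two claims. If $1\le n_j<\tau_j$, then $\hat\mu_j(n_j)+3w_j(n_j)\ge U_j(n_j)\ge r_\star\ge\rlow$. So $j$ is active, and $G\le4w_j(n_j)\le4\sqrt2\,v_j$. If $n_j=0$, then $j$ is active and $G\le1\le f_j(1)=v_j$.
\end{proof}

\begin{Lemma}\label{lem:quota}
If $i$ is active at the end of a complete epoch $s$, then at that time
\[
n_i+1>\theta_i^22^s,\qquad 2^sv_i\le f_i(2^s)/\theta_i,\qquad 2^sv_i\le2R_i(2^s),
\]
where $\theta_i$ is the value used in epoch $s$.
\end{Lemma}
\begin{proof}
By (\ref{eqn:feasible}), $\sum_km_k(t)=\sum_kf_k(m_k(t))\,t/R_k(t)\le2t$. Next, $\sum_k1/(Z\kappa_k^2\rho_k^{\,p})\le1/2$, so $\sum_k\theta_k\le1/2$. By (\ref{eqn:reg}), $f_k(n)\le\theta_kf_k(2^s)$ implies $n\le\theta_k2^s$. Hence $\sum_kq_k\le2^s$, and every index that stays active reaches its quota within the epoch.

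It follows that $n_i+1>m_i(2^s)/4$ and $f_i(n_i+1)>\theta_if_i(2^s)\ge f_i(\theta_i^22^s)$. The bounds on $v_i$ now follow from (\ref{eqn:width}).
\end{proof}

\begin{Lemma}\label{lem:regret}
Let $t$ lie in epoch $s$. For $u\le s$, let $\bar v_u$ be the minimum of $v_j$ at the start of epoch $u$, over all $j$ with $\tau_j>t$. Then
\[
\regret(t)\le10\big(f_J(t)+B(t)\big)+11\sum_{u=0}^s2^u\bar v_u.
\]
\end{Lemma}
\begin{proof}
Let $G_{t'}$ be the value of $G$ at the start of round $t'$. Suppose $\A_k$ is called $n+1$ times by round $t$, for the last time in round $t_k$. It was active then, so if $n\ge1$ we have $r_\star-\hat\mu_k(n)\le G_{t_k}+3w_k(n)$. On $\mathcal E$, its first $n$ calls therefore incur regret at most $nG_{t_k}+4f_k(n)$. The last call incurs at most $1\le f_k(n+1)$. Since $G$ is nonnegative and nonincreasing, summing over $k$ gives
\[
\regret(t)\le\sum_{t'\le t}G_{t'}+5\sum_kf_k(n_k).
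\]
In epoch $u$, the exploration rounds increase $\sum_kf_k(n_k)$ by at most
\[
\sum_kf_k(q_k)\le\sum_kf_k(m_k(2^u)/4)+\sum_k\theta_kf_k(2^u)\le\tfrac12B(2^u)+\tfrac12F_u,
\]
and $F_u\le f_J(2^u)$ because $J$ is active. Every $j$ with $\tau_j>t$ is active through round $t$. So by (\ref{eqn:width}), each exploitation round of epoch $u$ increases $\sum_kf_k(n_k)$ by at most $\bar v_u$. By Lemma \ref{lem:witness}, $G_{t'}\le6\bar v_u$ in that epoch. Now sum over $u$ and use (\ref{eqn:geo}).
\end{proof}

\begin{Lemma}\label{lem:elim}
Suppose that at some time $k$ is active, $n_j<\tau_j$, and both $n_j+1$ and $n_k+1$ are at least $n$. If $\tau_k<\infty$ and $f_j(\tau_k)\le Df_k(\tau_k)$ with $D\ge1$, then $n<2(12D)^b\tau_k$.
\end{Lemma}
\begin{proof}
Suppose not. By Lemma \ref{lem:witness} and (\ref{eqn:width}),
\[
G\le6w_j(n)\le6w_j(\tau_k)/(12D)\le w_k(\tau_k)/2.
\]
Also $n_k\ge2^b\tau_k$, so $w_k(n_k)\le w_k(\tau_k)/2$. Therefore
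\[
U_k(n_k)\le U_k(\tau_k)-w_k(\tau_k)+w_k(n_k)<r_\star-w_k(\tau_k)/2\le\rlow,
\]
which contradicts the assumption that $k$ is active.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) We have $\bar v_0\le f_J(1)\le R_J(t)$, and Lemma \ref{lem:quota} applied to $J$ gives $2^{u+1}\bar v_{u+1}\le4R_J(2^u)$. The claim follows from Lemma \ref{lem:regret}, (\ref{eqn:feasible}) and (\ref{eqn:geo}).

(b) Every $i$ that is active at the end of epoch $u$ satisfies
\[
f_i(1)(n_i+1)\ge f_i(n_i+1)>\frac{F_u}{ZN^4}\ge\frac{2^{u/2}\min_kf_k(1)}{ZN^4}.
\]
So $n_i+1\ge2^{u/2}/(ZN^4\Lambda_0)$. Let $k$ be such an index with $\tau_k<\infty$, and put $X_k=ZN\Lambda_0\tau_k$. Since $Z\ge6$, we have $X_k\ge12\Lambda_0\tau_k$. By (\ref{eqn:reg}), Lemma \ref{lem:elim} applies with $j=J$ and $D=\Lambda_0\sqrt{\tau_k}$. It gives
\[
2^{u/2}<2ZN^4\Lambda_0\tau_k\,(12\Lambda_0\sqrt{\tau_k})^b\le X_k^{4+b}\le X_k^{3b}.
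\]
Hence $k$ is inactive at the start of every epoch $u$ with $2^u\ge X_k^{7b}$.

Now let $t$ lie in epoch $s$ and outside all the windows. Each $k$ has either $\tau_k>t$ or $\sqrt t>X_k^{7b}$. So if $2^u\ge\sqrt t$, every index active at the start of epoch $u$ has $\tau_k>t$. This includes the index $j$ with $\kappa_j=\rho_j=1$, for which $\theta_j=1/Z$ and $f_j(2^u)\le f_J(2^u)$. For such $u<s$, Lemma \ref{lem:quota} gives $2^{u+1}\bar v_{u+1}\le2Zf_J(2^u)$.

In the remaining terms of Lemma \ref{lem:regret} we use $\bar v_u\le f_J(1)$. They add up to at most $4\sqrt t\,f_J(1)\le4f_J(t)$. An application of (\ref{eqn:geo}) finishes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cdp}}

\begin{proof}
Take $f_k(n)=\max(C_kn^{\alpha_k},\sqrt{Ln})$ and define $y_k$ by $w_k(y_kT)=R_k/T$. The first hypothesis says that $R_k\ge f_k(T)$, so $y_k\le1$. Solving for $y_k$ shows that $f_k(y_kT)$ equals the maximum in the second hypothesis. Applying both hypotheses to the smallest target gives $\sum_kf_k(y_kT)\le2\min_iR_i$. Set
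\[
R_i(t)=\max\big(f_i(y_it)/y_i,\ R_i\sqrt{t/T}\big),\qquad B(t)=2\sqrt{t/T}\,\min_iR_i.
\]
Then $R_i(T)=R_i$, $R_i(t)\ge f_i(t)$ and $m_k(t)\le y_kt$. By (\ref{eqn:reg}), $R_i(t)/\sqrt t$ is nondecreasing and
\[
\sum_kf_k(m_k(t))\le\sqrt{t/T}\sum_kf_k(y_kT)\le B(t)\le2R_i(t).
\]
So Theorem \ref{thm:main} applies, and $f_J(t)\le C_Jt^{\alpha_J}+B(t)$.
\end{proof}

\section{Proof of Theorem \ref{thm:count}}\label{app:count}

We begin with a fact about random orders. Its covering step is the one used for the one-sided Hardy--Littlewood maximal inequality.

\begin{Lemma}\label{lem:order}
For $0<\gamma'<\gamma$ and $\epsilon>0$ there is $A\ge0$ with the following property. Let $(V_i)_{i\in\mathbb Z}$ be a nonincreasing family of subsets of a set with at most $M$ elements, and put that set in a uniformly random order. For $i<i'$ with $V_{i'}\ne\emptyset$, call the interval $(i,i']$ \emph{rough} if the first element of $V_{i'}$ has position greater than $2^{\gamma(i'-i)+A}$ within $V_i$. Then with probability at least $1-\beta$, at most
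\[
\frac{\log_2M}{\gamma'}+\epsilon\ln\frac M\beta
\]
integers are right endpoints of rough intervals.
\end{Lemma}
\begin{proof}
Given finitely many rough intervals, select one with the largest right endpoint, discard all whose right endpoint it contains, and repeat. The selected intervals are disjoint and contain all the right endpoints. It therefore suffices to bound the total length of any finite family of disjoint rough intervals.

For $I=(i,i']$ with $V_{i'}\neq\emptyset$, let $|I|=i'-i$ and $\lambda(I)=\ln(|V_i|/|V_{i'}|)$. Call $I$ \emph{flat} if $e^{-\lambda(I)}\ge2^{-\gamma'|I|}$. Over disjoint intervals, $\lambda(I)$ sums to at most $\ln M$. So disjoint intervals that are not flat have total length at most $(\log_2M)/\gamma'$.

A flat interval $I$ of length $m$ is rough only if the first $\lfloor2^{\gamma m+A}\rfloor\ge1$ elements of $V_i$ all lie outside $V_{i'}$. Thus
\[
\PP[I\text{ rough}]\le\big(1-e^{-\lambda(I)}\big)^{\lfloor2^{\gamma m+A}\rfloor}\le\lambda(I)\exp\big(2-2^{A+(\gamma-\gamma')m}\big),
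\]
where we bounded one factor by $\lambda(I)$ and the others by $\exp(-e^{-\lambda(I)})$. Over all intervals of length $m$, $\lambda(I)$ sums to at most $m\ln M$. Choose $A$ so large that
\[
\sum_{m\ge1}m\exp\big(m/\epsilon+2-2^{A+(\gamma-\gamma')m}\big)\le1.
\]
Then $\sum_{I\text{ flat}}e^{|I|/\epsilon}\,\PP[I\text{ rough}]\le\ln M$.

The roughness events of disjoint intervals are mutually independent. To see this, condition on the positions of all elements outside $V_i$. This determines the roughness of every interval that ends at or before $i$. It leaves the internal order of $V_i$ uniform, and that order determines the roughness of $(i,i']$.

Let $Y$ be the supremum of the total lengths of finite families of disjoint, flat, rough intervals. Bounding the supremum by a sum over families gives
\[
\E\big[e^{Y/\epsilon}\big]\le\prod_{I\text{ flat}}\big(1+e^{|I|/\epsilon}\,\PP[I\text{ rough}]\big)\le M.
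\]
By Markov's inequality, $Y\le\epsilon\ln(M/\beta)$ with probability at least $1-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Implicit constants depend only on $\epsilon$ and $a$. Put $\gamma'=1/(4+\epsilon)$, fix $\gamma$ with $\gamma'<\gamma<1/(4p)$, and let $\sigma=\gamma/(1-2p\gamma)$. Then $2p\gamma<1/2$ and $p\sigma<1/2$.

For each level $l\le d$ define
\[
V^l_i=\{k: l_k=l,\ \tau_k\ge2^i\}.
\]
These sets are fixed by the runs of the base algorithms. Apply Lemma \ref{lem:order} to each level with failure probability $\beta/(d+1)$, and assume all its conclusions hold. We consider any finite initial segment of the epochs. The bound will not depend on the segment, so this also covers $T=\infty$.

\emph{Phases and marked epochs.} Let $h_u$ be $d$ minus the lowest active level at the start of epoch $u$. This is a nonincreasing integer in $[0,d]$. Split the epochs into consecutive \emph{phases}. A phase that starts at $s_1$ has \emph{height} $H=h_{s_1}$, and ends at the last epoch $s_2$ with $h_{s_2}\ge0.9H$. Its \emph{base level} is $l=d-h_{s_2}$. There are $O(\ln(2+d))$ phases, their heights sum to at most $10d$, and only the last can have height $0$.

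For a large constant $K_0$, mark the following epochs for each phase:
\begin{itemize}
\item if $H>0$, all epochs within distance $K_0(H+\log_2M)$ of $s_2$;
\item all epochs $s$ in the phase for which $s+1$ is the right endpoint of a rough interval of $(V^l_i)$.
\end{itemize}
The number of marked epochs is
\[
O\big(d+\ln(2+d)\ln(M(d+1)/\beta)\big)=O\big(d+\ln(2+d)\ln(M/\beta)\big).
\]
If all levels are $0$, there is a single phase of height $0$, and Lemma \ref{lem:order} with $M=N$ gives the sharper count.

Fix an unmarked epoch $s$, in a phase with parameters $s_1,s_2,H,l$, and a round $t$ in that epoch. By Lemma \ref{lem:regret}, it remains to show that $\sum_{u\le s}2^u\bar v_u=O(f_J(2^s))$.

We use the following bound throughout. If an active index $k$ is at most $x$ levels above the lowest active level at the start of epoch $u$, then $\kappa_k\le x+1\le2^x$ and $f_k(2^u)\le2^xF_u$. So
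\begin{align}
1/\theta_k\le Z\,8^x\rho_k^{\,p}\le Z\,8^xM^2.\label{eqn:theta}
\end{align}

\emph{Step 1: $V^l_{s+1}$ is nonempty.} If $H=0$, it contains $J$. Otherwise $s<s_2-K_0(H+\log_2M)$, so epoch $s_2-1$ is complete and belongs to the phase. Some $k$ of level $l$ is active at its end. By Lemma \ref{lem:quota} and (\ref{eqn:theta}), both $n_k+1$ and $n_J+1$ are then at least $2^{s_2-1}/(Z8^HM^2)^2$. Lemma \ref{lem:elim} with $D=2^H$ gives $\log_2\tau_k\ge s_2-O(H+\log_2M)$. This is at least $s+1$ when $K_0$ is large enough.

\emph{Step 2: the first element $j$ of $V^l_{s+1}$ has small rank.} This index has $\tau_j>t$, so it is active through round $t$. Let $z_u$ be the value of $\log_2\rho_j$ in epoch $u$, and let $\zeta=H-h_{s_2}$. By the definition of a phase, $9\zeta\le d-l$. We claim that for a constant $K_1$,
\begin{align}
z_u\le\sigma(s-u)+3\zeta+K_1\qquad\text{for }s_1\le u\le s.\label{eqn:rank}
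\end{align}
First take $u=s_1$. If $s_1=0$, then $z_0\le\gamma(s+1)+A$, because $(0,s+1]$ is not rough. If $s_1>0$, the marks of the preceding phase give $s-s_1+1>K_0\log_2M$. For $K_0\ge1/\sigma$ this implies $z_{s_1}\le\log_2M\le\sigma(s-s_1+1)$. In both cases (\ref{eqn:rank}) holds for large $K_1$.

Now let $s_1\le u<s$. Consider any $k$ that precedes $j$ in its group and is active at the end of epoch $u$. In that epoch $\theta_k\ge\theta_j$, and the group is at most $\zeta$ levels above the lowest active level. By Lemma \ref{lem:quota} and (\ref{eqn:theta}), both $n_k+1$ and $n_j+1$ are at least $2^{u-6\zeta-2pz_u}/Z^2$. Lemma \ref{lem:elim} with $D=1$ shows that every such $k$ belongs to $V^l_i$, where
\[
i=\big\lfloor u-6\zeta-2pz_u-\log_2(2\cdot12^bZ^2)\big\rfloor.
\]
So the rank of $j$ in epoch $u+1$ is at most its position in $V^l_i$. Since $(i,s+1]$ is not rough,
\[
z_{u+1}\le\gamma(s+1-i)+A\le\gamma(s-u)+6\gamma\zeta+2p\gamma z_u+O(1),
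\]
where the last term does not depend on $K_1$. Substitute (\ref{eqn:rank}) for $z_u$, and use $\gamma+2p\gamma\sigma=\sigma$, $6\gamma<3/2$ and $2p\gamma<1/2$. This gives
\[
z_{u+1}\le\sigma(s-u-1)+3\zeta+K_1/2+O(1),
\]
which completes the induction for large $K_1$.

\emph{Step 3: summing the widths.} For $s_1\le u<s$, Lemma \ref{lem:quota}, (\ref{eqn:theta}) and (\ref{eqn:rank}) give
\[
2^{u+1}\bar v_{u+1}\le2Z\,2^{3\zeta+pz_u}f_j(2^u)
=O\Big(2^{9\zeta-(d-l)}\,2^{-(1/2-p\sigma)(s-u)}f_J(2^s)\Big).
\]
Here we used $p\le2$ and $f_j(2^u)\le2^{-(d-l)}2^{-(s-u)/2}f_J(2^s)$. Since $9\zeta\le d-l$ and $p\sigma<1/2$, these terms sum to $O(f_J(2^s))$.

For an earlier phase, with height $H'$ and last epoch $s_2'$, we use $J$ in place of $j$. By Lemma \ref{lem:quota}, (\ref{eqn:theta}) and (\ref{eqn:geo}), the sum of $2^{u+1}\bar v_{u+1}$ over the epochs $u$ of that phase is at most
\[
8Z\,8^{H'}M^2f_J(2^{s_2'})\le8Z\,2^{-(s-s_2')/4}f_J(2^s).
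\]
The inequality holds for $K_0\ge12$, because $s-s_2'>K_0(H'+\log_2M)$. The numbers $s_2'$ are distinct, so all earlier phases together contribute $O(f_J(2^s))$. Finally, $\bar v_0\le f_J(1)$.
\end{proof}

\section{Proofs for Sections \ref{sec:unknown} and \ref{sec:examples}}

\begin{proof}[Proof of Corollary \ref{cor:unknown}]
We may assume $C\le\sqrt T$. For each $l=0,\dots,\lceil\log_2T\rceil$, run a copy of every base algorithm with bound $2^l\sqrt{Ln}$ and target $2(N/\eta)(l+1)^24^l\sqrt{Lt}$. Such a copy contributes $\eta\sqrt{Lt}/(2N(l+1)^2)$ to the sum in (\ref{eqn:feasible}). Since $\eta\le N/\eta$, the targets are feasible with $B(t)=\eta\sqrt{Lt}$. The level-$d$ copy of $\A_J$ is well-specified with probability at least $1-\delta$. Apply Theorems \ref{thm:main}(a) and \ref{thm:count} with $\epsilon=1$ and $M=N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All rewards are Bernoulli and there are no contexts. Let $\psi_k(n)=\frac12\min(n,f_k(n))$. This function is strictly increasing, and $\psi_k(n)-\psi_k(n-1)\le1/2$. In the reference instance, $\A_1$ always plays an arm of mean $1/2$. For $k\ge2$, the $n$th call of $\A_k$ plays a new arm of mean $1/2-(\psi_k(n)-\psi_k(n-1))$. Then $r_\star=1/2$, all indices are well-specified, and the regret is $\sum_{k\ge2}\psi_k(n_k)$.

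For $k\ge2$ and $m>0$ with $w_k(m)\le1$, define the instance $(k,m)$ by one change. After its first $\lfloor m\rfloor$ calls, $\A_k$ plays an arm of mean $1/2+\Delta$ forever, where $\Delta=w_k(m)/2$. Its regret after $n\le m$ calls is at most $f_k(n)/2+n\Delta\le f_k(n)$, and it does not grow afterwards. So $k$ is well-specified.

The two instances can be coupled to agree as long as $n_k\le m$. Until then, every round costs at least $\Delta$ in the instance $(k,m)$. Writing $n_k(t)$ for the count after round $t$, we obtain
\begin{align}
\PP_{k,m}\big[\regret(t')\ge\Delta\min(t',t)\text{ for all }t'\le T\big]\ge\PP_0[n_k(t)\le m].\label{eqn:couple}
\end{align}

(a) Choose $m$ with $w_k(m)=4R_k(t)/t\le1$, so that $\Delta t=2R_k(t)$. The guarantee and (\ref{eqn:couple}) imply $\PP_0[n_k(t)>m]\ge1/2$. Hence $\E_0[\psi_k(n_k(t))]\ge f_k(m)/4$. By (\ref{eqn:width}), $m\ge4^{-b}m_k(t)$, so $f_k(m)/4=mR_k(t)/t\ge4^{-b}f_k(m_k(t))$. Sum over $k$.

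(b) If $\regret(t)\le Kf_1(t)$ in the reference instance, then at least half of the indices $k\ge2$ satisfy
\[
\psi_k(n_k(t))\le2Kf_1(t)/(N-1)=\psi_k(m).
\]
So some $k$ has $\PP_0[n_k(t)\le m]\ge1/4$. The lower limit on $t'$ is equivalent to $\Delta t'>Kf(t')$, and the upper limit to $\Delta t>Kf(t')$. The claim follows from (\ref{eqn:couple}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
We may take $E$ to be an integer. Suppose the bound fails, so that $2^E\le(N\Lambda)^4$. Let $Q=\big((N-1)\Lambda/(4K)\big)^2$, and consider the first $3E+3$ powers of two that are at least $\max(1,Q\Lambda^2C^2)$.

In the reference instance, with probability at least $4/5$, at least two thirds of these rounds satisfy $\regret(t)\le Kf_1(t)$. One of them therefore does so with probability at least $8/15$. For this $t$, Theorem \ref{thm:lower}(b) applies with $m=t/Q\ge\Lambda^2C^2$.

Its window ends before $T$ when $c$ is large enough. The ratio of the window's endpoints is
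\[
\frac{Q^2}{(2K)^4}=\Big(\frac{(N-1)\Lambda}{8K^2}\Big)^4>2^{E+1},
\]
so it contains more than $E$ powers of two. Thus more than $E$ epochs are exceptional with probability at least $1/4>1/5$, a contradiction.
\end{proof}

\end{document}
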